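# Near-Minimax Learning to Rank under Multinomial Logit Choice with Unknown Position Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning to rank under multinomial logit choice, a decision-maker places $K$ of $J$ items in $K$ slots in each of $T$ rounds. A user's preference for a displayed item is the product of its attractiveness and a position bias. When the biases are unknown, the best available regret bound is $\tilde O(\sqrt{JKT})$, against a lower bound of $\Omega(\sqrt{JT})$. We remove the dependence on $K$. We give a polynomial-time policy with regret $O(\sqrt{JT\log J})$ at every horizon, with no additive term and no dependence on the smallest attractiveness or bias. The result extends to items with unequal revenues, at rate $\tilde O(\sqrt{JT})$. For known biases we obtain $O(\sqrt{JT})$, which is minimax optimal up to a constant. The analysis rests on a Bernstein inequality for click counts, and on an estimator which combines waiting times with electrical flows.

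## 1 Introduction

A website that orders its content by learning from clicks has to separate two explanations of each click: the item may be appealing, or its position may be prominent. Grant and Leslie (2023) formalised this task for a user who views a whole list and makes one multinomial logit (MNL) choice from it. They treated two settings, according to whether the prominence of each position is known.

The second setting has remained unresolved. The model has $J+K-1$ free parameters, yet the best guarantee comes from ignoring its structure and learning all $JK$ item–slot combinations separately. The resulting $\sqrt K$ gap between upper and lower bounds is recorded by Chen et al. (2026, Table 1). We show that the lower bound gives the correct rate, up to a factor $\sqrt{\log J}$.

### 1.1 Problem Definition

There are $J\ge2$ items with attractiveness parameters $\alpha_j\in[0,1]$, and $K\le J$ slots with position biases $\lambda_k\in(0,1]$. The biases need not be ordered. We write $S_K=\sum_k\lambda_k$. A *pair* $e=(j,k)$ has weight $\gamma_e=\alpha_j\lambda_k$. A *list* $\mathbf a$ is a set of $K$ pairs, no two of which share an item or a slot. Its weight is $V(\mathbf a)=\sum_{e\in\mathbf a}\gamma_e$.

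In round $t$ the decision-maker displays a list $\mathbf a_t$. The user clicks $e\in\mathbf a_t$ with probability $\gamma_e/(1+V(\mathbf a_t))$, and otherwise does not click. The expected reward is $r(\mathbf a)=V(\mathbf a)/(1+V(\mathbf a))$, and the regret is
$$Reg(T)=T\max_{\mathbf a}r(\mathbf a)-\mathbb E\sum_{t=1}^T r(\mathbf a_t).$$
This is the MNL-LTR problem. Throughout,
$$V^*=\max_{\mathbf a}V(\mathbf a),\qquad \Delta(\mathbf a)=V^*-V(\mathbf a),\qquad \kappa=1+V^*,$$
and $C$ is an absolute constant which may change between occurrences.

We also consider the *revenue variant* of Luo et al. (2025) and Chen et al. (2026). There, a click on item $j$ earns a known amount $w_j\in[0,1]$, slots may be left empty, and regret is measured in expected revenue.

### 1.2 On Approaches to the Problem

A policy can avoid the factor $\sqrt K$ only by inferring the weights of some pairs from clicks on others. Lists with small regret keep each item near its best slot, so these inferences may pass through long chains of items and slots. Any bias in a nonlinear estimator can accumulate along the chains. Moreover, many pairs may receive no clicks at all.

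We avoid maximising a likelihood. Instead, we multiply each row and column of the matrix of click rates by a waiting time. The rescaled matrix is a sum of row and column effects, plus a product of two independent errors whose means are exponentially small. Weighted least squares can then be applied, and its error is controlled by effective resistances in the item–slot graph. A convex program selects lists which keep both the regret and these resistances small.

### 1.3 Key Contributions

Our main result is an $O(\sqrt{JT\log J})$ regret bound for unknown position biases (Proposition 8). A reduction carries it to the revenue variant at the cost of logarithmic factors (Proposition 9).

Second, we remove all logarithmic factors when the biases are known (Proposition 6). We also show, for $J\ge 4K$, that $\sqrt{JT}$ is the correct rate up to logarithms for every fixed bias vector with $S_K\ge1$ (Proposition 7).

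Finally, we prove the concentration results on which these bounds depend. They include an error bound for the weights which holds for arbitrarily uneven allocations of items to slots (Theorem 4).

### 1.4 Related Work

With equal biases the problem is an MNL bandit (Rusmevichientong et al., 2010). For that model, Agrawal et al. (2019) obtained $\tilde O(\sqrt{JT})$ regret with the epoch scheme we use below, and Chen and Wang (2018) proved an $\Omega(\sqrt{JT})$ lower bound.

Grant and Leslie (2023) give $\tilde O(K^2\sqrt{JT})$ regret for unknown biases. They also note that treating pairs as unrelated objects gives $\tilde O(\sqrt{JKT})$. Luo et al. (2025) analyse the revenue variant with known biases. Chen et al. (2026) improve that analysis to $\tilde O(\sqrt{JT})$, and obtain $\tilde O(\sqrt{JKT})$ for unknown biases. They prove that $\sqrt{JKT}$ is optimal for unstructured weights, so any improvement must use the product form. Table 1 collects the upper bounds.

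| | Known biases | Unknown biases |
|---|---|---|
| Grant and Leslie (2023) | $O\big(\sqrt{JT\log(JT)\lambda_{\max}/\lambda_{\min}}\big)$ | $\tilde O(K^2\sqrt{JT})$ |
| Agrawal et al. (2019), applied to pairs | $\tilde O(\sqrt{JKT})$ | $\tilde O(\sqrt{JKT})$ |
| Chen et al. (2026) | $\tilde O(\sqrt{JT})$ | $\tilde O(\sqrt{JKT})$ |
| **This paper** | $O(\sqrt{JT})$ | $O(\sqrt{JT\log J})$ |

*Table 1: Regret upper bounds for MNL-LTR.*

Rank-one structure has been studied under other feedback models (Katariya et al., 2017; Sentenac et al., 2021). Our problem is also a contextual MNL bandit of dimension $d=J+K$. Bounds with leading term $\tilde O(\sqrt{dT})$ exist for that model (e.g. Zhang et al., 2026). They involve a norm bound on the log-parameters and an additive term $d^2$ divided by a curvature constant. Neither the norm nor the curvature is controlled here.

Several of our tools have precedents.

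- Jun et al. (2019) linearise a bilinear bandit after a pilot stage.
- Estimating a reciprocal by a waiting time goes back to Haldane (1945).
- Splitting samples so that estimation errors enter as a product is standard (Chernozhukov et al., 2018).
- Hendrickx et al. (2020) analyse least squares on comparison data through resistances.
- Log-determinant exploration appears in Foster et al. (2020), and our induction over phases follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022).
- Our known-bias index follows the principle of MOSS (Audibert and Bubeck, 2009).

## 2 Inference

Our policies operate in *epochs*. In epoch $l$, one list $\mathbf a^l$ is repeated until a round has no click. Let $X_e^l$ be the number of clicks on $e$ in this epoch, and let $\mathcal F_l$ be the history at its end. For the analysis, policies are continued beyond round $T$. The following lemma is proved in Appendix E.

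**Lemma 1.** *(i) Given $\mathcal F_{l-1}$ and $\mathbf a^l=\mathbf a$, for $z_e\geq0$ with $\sum_{e\in\mathbf a}\gamma_e(z_e-1)<1$,*
$$\mathbb E\prod_{e\in\mathbf a}z_e^{X_e^l}=\Big(1-\sum_{e\in\mathbf a}\gamma_e(z_e-1)\Big)^{-1}.$$
*In particular, $X_e^l$ is geometric with mean $\gamma_e$ for $e\in\mathbf a$.*

*(ii) If $L\le T$ is the number of epochs begun by round $T$, then $Reg(T)\le\kappa^{-1}\mathbb E\sum_{l\le L}\Delta(\mathbf a^l)$.*

For $i\in[J]$, the $i$th *cyclic list* puts item $k+i \pmod J$ in slot $k$. A *sweep* consists of one epoch of each cyclic list, so it displays every pair in exactly one epoch.

### 2.1 Inference with Known Position Biases

Let $N_{j,l}$ be the number of clicks on item $j$ in the first $l$ epochs. Let $\Lambda_{j,l}$ be the sum of the biases of the slots it occupied in those epochs. Grant and Leslie (2023) estimate $\alpha_j$ by $N_{j,l}/\Lambda_{j,l}$. With $H=T/J$, we inflate this estimate to
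$$U_{j,l}=\frac{N_{j,l}+\big(H(N_{j,l}+1)\big)^{1/4}}{\Lambda_{j,l}}.\tag{1}$$

### 2.2 Inference with Unknown Position Biases

We call items and slots *vertices*. Let $\mathcal X$ be the convex hull of the indicator vectors of lists, and extend $\Delta$ to an affine function on $\mathcal X$. Algorithm 1 estimates all the weights. It takes an integer $\beta\ge3\log_2J$ and an accuracy $\epsilon\in\{1,\frac12,\frac14,\dots\}$, and sets
$$s=\beta/\epsilon,\qquad N=J\beta/\epsilon^2.$$

> **Algorithm 1: Flow estimator**
>
> 1. **Pilot.** Perform $s$ sweeps. Let $M_v$ be the number of clicks at vertex $v$, and $M$ the total number of clicks. Call $v$ *active* if $M_v\ge\beta$, and call a pair active if both its vertices are. Put $g_{jk}=M_jM_k/(sM)$ on active pairs and $g_{jk}=0$ elsewhere. Put $\hat\kappa=1+\max_{\mathbf a}\sum_{e\in\mathbf a}g_e$.
> 2. **Design.** Choose $x\in\mathcal X$ using the data so far.
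> 3. **Waiting times.** Play epochs of independent, uniformly random cyclic lists until every active item $j$ has received $2M_j$ new clicks. Let $\tau_j(n)$ be the epoch of this run containing the $n$th click on $j$, and put $W_j=(\tau_j(2M_j)-\tau_j(M_j))/(Js)$. In a second, separate run, obtain $W_k$ for the active slots in the same way.
> 4. **Main run.** Play a fixed schedule of $N+2J$ epochs which displays each pair $e$ in $n_e\ge Nx_e+1$ of them. Let $\bar X_e$ be the number of clicks on $e$ in this run, divided by $n_e$.
> 5. **Output.** For each active pair $o=(j_0,k_0)$, with $f^o$ as defined below, compute
> $$\hat Y_o=\sum_{e=(j,k)}f_e^o\,\frac{W_jW_k\bar X_e}{g_e}.$$
> Let $\hat\gamma_o$ be the point of $[0,8g_o]$ nearest to $g_o\hat Y_o/(W_{j_0}W_{k_0})$. Put $\hat\gamma_o=0$ if $W_{j_0}W_{k_0}=0$ or $o$ is inactive.

The schedule in Step 4 exists. The bipartite multigraph with multiplicities $\lfloor Nx_e\rfloor$ has maximum degree at most $N$, so König's edge-colouring theorem splits it into $N$ matchings. We complete each matching to a list and append two sweeps.

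Sums involving $g_e$, or the quantities defined next, run over active pairs only. Give the active pair $e=(j,k)$ the conductance
$$c_e=\Big(\frac1{g_e(Nx_e+1)}+\frac{\hat\kappa\beta}{M_jM_k}\Big)^{-1}.\tag{2}$$
The first term accounts for noise in the main run, and the second for noise in the waiting times. Let $\chi_e=\mathbf 1_j-\mathbf 1_k$, and let $\mathbf L=\sum_ec_e\chi_e\chi_e^\top$ be the Laplacian of this complete bipartite network. The unit current from $j_0$ to $k_0$, and the effective resistance between them, are
$$f_e^o=c_e\chi_e^\top\mathbf L^+\chi_o,\qquad R_o=\chi_o^\top\mathbf L^+\chi_o.$$
Kirchhoff's law, the energy identity and the maximum principle (Lyons and Peres, 2016, Chapter 2) give
$$\sum_kf^o_{jk}=\mathbb I\{j=j_0\},\quad\sum_jf^o_{jk}=\mathbb I\{k=k_0\},\quad\sum_e\frac{(f_e^o)^2}{c_e}=R_o,\quad\frac{|f_e^o|}{c_e}\le R_o\le\frac1{c_o}.\tag{3}$$
Since a list uses each vertex at most once, we also have
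$$\sum_{(j,k)\in\mathbf a}g_{jk}\Big(\frac1{M_j}+\frac1{M_k}\Big)\le\frac2s.\tag{4}$$

## 3 Concentration Results

We give a general inequality first, and then apply it in each setting.

### 3.1 Concentration Results Relevant to the Known Position Bias Setting

The counts within an epoch are dependent, and we shall need nonlinear functions of them. The next theorem allows for both.

**Theorem 2.** *Fix numbers $b_e\ge0$, and put*
$$\kappa_b=1+\max_{\mathbf a}\sum_{e\in\mathbf a:\,b_e>0}\gamma_e\le\kappa,\qquad B=\max_eb_e+\max_{\mathbf a}\sum_{e\in\mathbf a}\gamma_eb_e.$$
*Let $I_l\in\{0,1\}$ be $\mathcal F_{l-1}$-measurable, and let $D_l$ be $\mathcal F_l$-measurable with $|D_l|\le I_l\sum_eb_eX_e^l$. Suppose that $\sum_{l\le n}I_l\sum_eP(e\in\mathbf a^l\mid\mathcal F_{l-1})\gamma_eb_e^2\le\sigma^2$ almost surely. Then for $y>0$, with probability at least $1-2\exp(-y)$,*
$$\max_{m\le n}\Big|\sum_{l\le m}\big(D_l-\mathbb E(D_l\mid\mathcal F_{l-1})\big)\Big|\le6\sigma\sqrt{\kappa_by}+4By.$$

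We take $I_l=1$ unless stated otherwise. The index (1) is not a high-probability upper bound on $\alpha_j$, but its largest shortfall is small in expectation.

**Lemma 3.** *Let $T\ge J$, and consider a deterministic epoch-based policy which begins with a sweep. Put $\psi(A)=H^{1/4}(A+1)^{1/4}+H^{-1/4}(A+1)^{3/4}$, and*
$$F_j=\max_{J\le l\le T}(\alpha_j-U_{j,l})_+,\qquad G_j=\max_{l\le T}\frac{|N_{j,l}-\alpha_j\Lambda_{j,l}|}{\psi(\alpha_j\Lambda_{j,l})}.$$
*Then $\mathbb EF_j\le C\alpha_jH^{-1/2}$ and $\mathbb EG_j^4\le C$.*

Both results are proved in Appendix A.

### 3.2 Concentration Results Relevant to the Unknown Position Bias Setting

**Theorem 4.** *There is an absolute constant $C_0$ such that, for every $u\ge2$ and any history preceding Algorithm 1, the following hold together with probability at least $1-8J^3u^{-\beta}$.*

*(i) $u^{-C_0}\kappa\le\hat\kappa\le u^{C_0}\kappa$.*

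*(ii) Steps 1 and 3 use at most $u^{C_0}Js$ epochs in total.*

*(iii) For every list $\mathbf a$,*
$$\sum_{e\in\mathbf a}|\hat\gamma_e-\gamma_e|\le u^{C_0}\Big(\kappa\epsilon+\sum_{e\in\mathbf a}g_e\sqrt{\hat\kappa\beta R_e}\Big).$$

The proof is in Appendix B. Its central observation is that $W_jW_k\gamma_{jk}/g_{jk}$ is proportional to $(1+\xi_j)(1+\xi_k)$, where the item errors $\xi_j$ are independent of the slot errors $\xi_k$. By (3), the flow reproduces $1+\xi_j+\xi_k$ exactly. The products $\xi_j\xi_k$ are almost centred in each index, so they behave as additional noise. Having the bound for all $u$ lets us control moments of the error, which avoids a factor $\log T$ in the regret.

## 4 Decision-making Algorithms

For known biases we use an index policy.

> **Algorithm 2: Known position biases**
>
> Perform one sweep. In each epoch $l>J$, play a list maximising $\sum_{(j,k)\in\mathbf a}\lambda_kU_{j,l-1}$.

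For unknown biases we must specify the design in Algorithm 1. Given an earlier estimate $\tilde\gamma$, put
$$\tilde\Delta(x)=\max_{\mathbf a}\langle\tilde\gamma,\mathbf a-x\rangle,\qquad\Psi(x)=\langle\tilde\gamma,x\rangle+\frac{\hat\kappa\epsilon}J\log\det\mathbf L_0(x).$$
Here $\mathbf L_0$ is $\mathbf L$ with the row and column of one vertex deleted. The last term is omitted if no pair is active. We require approximate optimality in the sense that
$$\langle\nabla\Psi(x),\mathbf a-x\rangle\le\hat\kappa\epsilon\quad\text{for every list }\mathbf a.\tag{5}$$

> **Algorithm 3: Unknown position biases**
>
> Set $\tilde\gamma=0$. In phase $p=0,1,2,\dots$, run Algorithm 1 with $\epsilon=2^{-p}$, choosing $x$ to satisfy (5). Then replace $\tilde\gamma$ by the output $\hat\gamma$.

Such a design has small estimated regret, and it measures each list with a precision suited to its estimated gap.

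**Lemma 5.** *If $x$ satisfies (5), then $\tilde\Delta(x)\le3\hat\kappa\epsilon$, and every list satisfies*
$$\sum_{e\in\mathbf a}g_e\sqrt{\hat\kappa\beta R_e}\le5\hat\kappa\epsilon+2\sqrt{\hat\kappa\epsilon\,\tilde\Delta(\mathbf a)}.$$
*Such an $x$ can be found with $O(N^2)$ gradient evaluations and assignment problems.*

The proof is in Appendix E. It follows that $T$ rounds of Algorithm 3 need a number of arithmetic operations polynomial in $J$ and $T$.

## 5 Regret Bounds

The upper bounds are proved in Appendix C, and the lower bound in Appendix D.

**Proposition 6.** *With known position biases, Algorithm 2 satisfies $Reg(T)\le C\sqrt{JT}$ on every instance.*

**Proposition 7.** *Fix biases $\lambda_1\ge\dots\ge\lambda_K$ with $S_K\ge1$, and let $T\ge J\ge4K$. For every policy, including one that knows the biases, there is $\boldsymbol\alpha\in(0,1]^J$ such that*
$$Reg(T)\ge\frac\nu{64}\sqrt{JT},\qquad\text{where }\ \nu=\max_k\frac{k\lambda_k}{S_K}\ge\frac1{1+\log K}.$$

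Equal biases give $\nu=1$, so in this range the minimax regret with known biases is $\Theta(\sqrt{JT})$. The lower bound of Grant and Leslie (2023) has $(\sum_k\lambda_k^2/S_K)^{1/2}$ in place of $\nu$. Neither factor dominates the other, but theirs can be polynomially small in $K$, as it is for $\lambda_k=k^{-1/2}$.

Our main result shows that not knowing the biases changes the minimax rate by at most a factor $\sqrt{\log J}$.

**Proposition 8.** *Let $\beta=\lceil3\log_2J+4C_0+1\rceil$, with $C_0$ from Theorem 4. With all attractiveness parameters and position biases unknown, Algorithm 3 satisfies*
$$Reg(T)\le C\sqrt{JT\log J}$$
*on every instance and for every $T\ge1$.*

**Proposition 9.** *In the revenue variant with unknown attractiveness parameters and position biases, for each $T\ge2$ there is a polynomial-time policy with regret at most $C\sqrt{JT}\,(\log T)^{3/2}$.*

## 6 Conclusion

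The minimax regret of MNL-LTR is $\sqrt{JT}$ up to logarithmic factors, whether or not the position biases are known. The same holds with unequal revenues. We have not determined whether the factor $\sqrt{\log J}$ in Proposition 8 is necessary. Our results are theoretical and the constants have not been optimised, so a practical policy with the same guarantee is a natural next step.

## Appendix A. Proof of Martingale Concentration

### A.1 Proof of Theorem 2

Let $\varphi(z)=\exp(z)-1-z$ and $0<\theta\le1/(4B)$. For a list $\mathbf a$, put
$$q=\sum_{e\in\mathbf a}\gamma_e(\exp(\theta b_e)-1)\le2\theta\sum_{e\in\mathbf a}\gamma_eb_e\le\tfrac12.$$
Condition on $\mathbf a^l=\mathbf a$. Lemma 1 and the bound $(1-q)^{-1}\le1+q+2q^2$ give
$$\mathbb E\varphi\Big(\theta\sum_eb_eX_e^l\Big)\le\sum_{e\in\mathbf a}\gamma_e\varphi(\theta b_e)+2q^2\le8\kappa_b\theta^2\sum_{e\in\mathbf a}\gamma_eb_e^2.$$
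The last step uses $\varphi(z)\le z^2$ on $[0,1]$, and Cauchy–Schwarz for $q^2$. Also, conditionally on $\mathcal F_{l-1}$,
$$\log\mathbb E\exp\big(\pm\theta(D_l-\mathbb ED_l)\big)\le\mathbb E\varphi(\pm\theta D_l)\le I_l\,\mathbb E\varphi\Big(\theta\sum_eb_eX_e^l\Big).$$
Apply the maximal inequality to the two resulting exponential supermartingales. With probability at least $1-2\exp(-y)$, the maximum in the theorem is at most $y/\theta+8\kappa_b\theta\sigma^2$. Take $\theta=\min\{\sqrt{y/(8\kappa_b\sigma^2)},1/(4B)\}$. $\square$

### A.2 Proof of Lemma 3

Fix $j$, and write $N_l=N_{j,l}$ and $A_l=\alpha_j\Lambda_{j,l}$. We may assume $\alpha_j>0$. For $i\ge0$, let
$$Y_i=\max\{|N_l-A_l|:\ l\le T,\ A_l+1<2^{i+1}\}.$$
Apply Theorem 2 with $b$ the indicator of the pairs containing $j$, and $I_l=\mathbb I\{A_{l-1}+1<2^{i+1}\}$. We have $\kappa_b,B\le2$ and may take $\sigma^2=2^{i+1}$. Integrating the tail gives $\mathbb EY_i^m\le C2^{im/2}$ for $1\le m\le5$. Hence
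$$\mathbb EG_j^4\le\sum_i\frac{\mathbb EY_i^4}{\max(H2^i,2^{3i}/H)}\le C\sum_i\min(2^i/H,H/2^i)\le C.$$

Now suppose that $U_{j,l}<\alpha_j$ and $2^i\le A_l+1<2^{i+1}$. Then $A_l-N_l>(H(N_l+1))^{1/4}\ge1$. It follows that $2^{i+1}>H^{1/4}$, that $A_l\ge2^{i-1}$, and that $1-U_{j,l}/\alpha_j\le2^{1-i}Y_i$. If $N_l\ge A_l/2$, then $Y_i^4\ge H2^{i-1}$. Otherwise $Y_i\ge2^{i-2}$. Therefore
$$\frac{F_j}{\alpha_j}\le C\sum_{2^i>H}2^{-i}Y_i+C\sum_{H^{1/4}/2<2^i\le H}2^{-i}Y_i^5\Big(\frac1{H2^i}+2^{-4i}\Big).$$
The expectation of the right side is at most $C(H^{-1/2}+H^{-5/8})\le CH^{-1/2}$. $\square$

## Appendix B. Proof of Flow Estimator Concentration

We first show that the waiting times are almost unbiased for reciprocal click rates. The proof follows that of the theorem.

**Lemma 10.** *Play independent, uniformly random cyclic lists, and suppose vertex $v$ receives $q>0$ clicks per epoch on average. Put $h(n)=\mathbb E\tau_v(n)$, with $h(n)=0$ for $n\le0$. Then $0\le h(n+1)-h(n)\le2/q$ for all $n$, and for $n\ge1$,*
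$$\big|q\,(h(2n)-h(n))-n\big|\le2^{2-n}.$$

### B.1 Proof of Theorem 4

Write $A\lesssim A'$ if $A\le u^CA'$ for an absolute constant $C$, and $A\asymp A'$ if this holds in both directions. Since $u\ge2$, the notation absorbs constant factors. Put $y=\beta\log u\lesssim\beta$. Each use of Theorem 2 below fails with probability at most $2u^{-\beta}$.

**The pilot.** Let $\mu_v=\mathbb EM_v=s\sum_{e\ni v}\gamma_e$ and $\mu=\mathbb EM=s\sum_e\gamma_e$. The theorem is trivial if $\mu=0$. Otherwise the product form gives
$$\gamma_{jk}=\frac{\mu_j\mu_k}{s\mu}.\tag{6}$$
Apply Theorem 2 with $b$ the indicator of the pairs at $v$, so that $\kappa_b,B\le2$. Apply it also with $b\equiv1$, so that $\kappa_b=B=\kappa$. By the AM–GM inequality,
$$|M_v-\mu_v|\le\mu_v/4+80y\ \text{ for all }v,\qquad|M-\mu|\le\mu/4+40\kappa y.\tag{7}$$
We also require
$$\mu_v>\beta/(6u)\ \text{ for all active }v,\qquad\mu\le6u\max(M,\beta).\tag{8}$$

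For the first claim, suppose $\mu_v\le\beta/(6u)$. Since $s\ge\beta$, every pair at $v$ has weight at most $1/(6u)$. Lemma 1 then gives $\mathbb E(3u)^{M_v}\le\exp(6u\mu_v)\le\exp(\beta)$, so $P(M_v\ge\beta)\le u^{-\beta}$.

For the second, we may suppose $\theta=6u\beta/\mu\le1$, so that $1-\exp(-\theta)\ge\theta/2$. By Lemma 1, each sweep contributes a factor at most $(1+\theta\mu/(2s))^{-1}$ to $\mathbb E\exp(-\theta M)$. Thus
$$\mathbb E\exp(-\theta M)\le(1+3u\beta/s)^{-s}\le(3u)^{-\beta},$$
and $P(M\le\mu/(6u))\le u^{-\beta}$.

Condition from now on upon a pilot satisfying (7) and (8), and upon the design $x$. Then $M_v\asymp\mu_v$ for active $v$, and $\mu_v\lesssim\beta$ for inactive $v$. By (6), and because $\sum_j\mu_j=\sum_k\mu_k=\mu$, every list satisfies
$$\sum_{e\in\mathbf a,\ e\text{ inactive}}\gamma_e\lesssim\beta/s=\epsilon.\tag{9}$$
If some vertex is active, then $M\ge\beta$ and $\beta\lesssim\mu$. As $\kappa\le1+\mu/s$, we get $\kappa y\lesssim\mu$, and hence $M\asymp\mu$. So $g_e\asymp\gamma_e$ on active pairs. Together with (9), this proves (i).

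**The waiting times.** Imagine both runs of Step 3 continued indefinitely. They are independent. Vertex $v$ receives $q_v=\mu_v/(Js)$ clicks per epoch on average.

Let $n_0=Js\lceil u^C\rceil$. As in (7), Theorem 2 shows that an active $v$ has at least $\frac34n_0q_v-80y$ clicks after $n_0$ epochs. For $C$ large enough, this is at least $2M_v$. So both runs end by epoch $n_0$. This proves (ii), and gives $W_v\lesssim1$ for all active $v$.

Define $\xi_v$ by
$$1+\xi_v=\frac{W_v\mu_v}{M_v}=\frac{q_v\big(\tau_v(2M_v)-\tau_v(M_v)\big)}{M_v}.$$
Fix a real vector $z$ indexed by the active items, and write $\|z\|^2=\sum_jz_j^2/M_j$. We claim that, outside an event of probability $2u^{-\beta}$, if the item run ends by epoch $n_0$ then
$$\Big|\sum_jz_j\xi_j\Big|\lesssim\sqrt{\kappa\beta}\,\|z\|.\tag{10}$$

By Lemma 10, $|\mathbb E\xi_j|\le2^{2-\beta}/M_j$. So the mean of the sum has absolute value at most $2^{2-\beta}\sqrt J\|z\|\le4\|z\|$.

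For its fluctuation, let $N_l$ count the clicks on $j$ in the first $l$ epochs of the run. With $h$ from Lemma 10,
$$\mathbb E(\tau_j(n)\mid\mathcal F_l)=\min(l,\tau_j(n))+h(n-N_l).$$
The increment of this martingale is the predictable term $\mathbb I\{N_{l-1}<n\}$ plus $h(n-N_l)-h(n-N_{l-1})$. The latter has absolute value at most $2(N_l-N_{l-1})/q_j$. Hence the Doob martingale of $\sum_jz_j\xi_j$ has the form in Theorem 2, with $b_{jk}=4|z_j|/M_j$ for active $j$ and $b_{jk}=0$ otherwise. Over $n_0$ epochs we have
$$\sigma^2=16n_0\sum_j\frac{q_jz_j^2}{M_j^2}\lesssim\|z\|^2,\qquad B\le(1+\sqrt\kappa)\Big(\sum_j\frac{16z_j^2}{M_j^2}\Big)^{1/2}\le8\sqrt{\kappa/\beta}\,\|z\|.$$
The bound on $B$ uses Cauchy–Schwarz, $\sum_{e\in\mathbf a}\gamma_e^2\le\kappa$ and $M_j\ge\beta$. The martingale has reached its final value once the run ends, so Theorem 2 proves (10).

The same statement holds for slots. Taking $z$ to be each coordinate vector gives
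$$|\xi_v|\lesssim\sqrt{\kappa\beta/M_v}\quad\text{for all active }v.\tag{11}$$

**The linearisation error.** Fix an active pair $o=(j_0,k_0)$ and write $f=f^o$. This flow was determined before Step 3. For active $e=(j,k)$, (6) gives
$$Y_e:=\frac{W_jW_k\gamma_e}{g_e}=\frac M\mu(1+\xi_j)(1+\xi_k).$$
By the first two identities in (3),
$$\sum_ef_eY_e-Y_o=\frac M\mu\Big(\sum_{j,k}f_{jk}\xi_j\xi_k-\xi_{j_0}\xi_{k_0}\Big).\tag{12}$$
For each active item $j$, the slot version of (10) shows that $\zeta_j=\sum_kf_{jk}\xi_k$ satisfies $\zeta_j^2\lesssim\kappa\beta\sum_kf_{jk}^2/M_k$. The vector $\zeta$ is independent of the item run, so we may apply (10) with $z=\zeta$. Using (2), (3) and (i),
$$\Big|\sum_{j,k}f_{jk}\xi_j\xi_k\Big|\lesssim\kappa\beta\Big(\sum_{j,k}\frac{f_{jk}^2}{M_jM_k}\Big)^{1/2}\le\kappa\beta\Big(\frac{R_o}{\hat\kappa\beta}\Big)^{1/2}\lesssim\sqrt{\kappa\beta R_o}.\tag{13}$$

**The main run.** Condition also on Step 3. Then $\hat Y_o$ is linear in the clicks of the main run, with mean $\sum_ef_eY_e$. Apply Theorem 2 with $b_e=|f_e|W_jW_k/(g_en_e)$ on active pairs. Since $c_e\le g_en_e$, (3) gives
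$$b_e\lesssim R_o,\qquad B\lesssim\kappa R_o,\qquad\sigma^2=\sum_en_e\gamma_eb_e^2\lesssim\sum_e\frac{f_e^2}{g_en_e}\le R_o.$$
Hence $|\hat Y_o-\sum_ef_eY_e|\lesssim\sqrt{\kappa\beta R_o}+\kappa\beta R_o$. Combining this with (11)–(13), we obtain
$$|\hat Y_o-Y_o|\lesssim\delta_o+\delta_o^2,\qquad\text{where }\ \delta_o=\sqrt{\kappa\beta R_o}+\kappa\beta\Big(\frac1{M_{j_0}}+\frac1{M_{k_0}}\Big).\tag{14}$$

**Undoing the rescaling.** We show that $|\hat\gamma_o-\gamma_o|\lesssim g_o\delta_o$. Let $C_1$ be a large absolute constant. If $\delta_o\ge u^{-C_1}$, the claim follows from $\hat\gamma_o\le8g_o$ and $\gamma_o\lesssim g_o$.

Otherwise $M\ge M_v\ge u^{C_1}\kappa\beta$ for $v\in\{j_0,k_0\}$. For $C_1$ large enough, (7) and (11) then give $\mu_v\le2M_v$, $M\le2\mu$ and $|\xi_v|\le\frac12$. So $\gamma_o\le8g_o$, and truncation to $[0,8g_o]$ cannot increase the error. Also $W_v\ge\frac14$. Since $\gamma_o=g_oY_o/(W_{j_0}W_{k_0})$, the claim follows from (14).

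Summing over a list, and using (4), (9) and (i), proves (iii).

It remains to count failures, in units of $u^{-\beta}$. The pilot contributes at most $6J+3$. The run lengths and (11) contribute at most $8J$. Each of the at most $J^2$ pairs $o$ contributes at most $2J+4$. For $J\ge2$ the total is at most $8J^3$. $\square$

### B.2 Proof of Lemma 10

For pairs $e$ at $v$, put $p_e=\gamma_e/(1+\gamma_e)\le\frac12$. An epoch contains a click at $v$ with probability $\bar p=J^{-1}\sum_{e\ni v}p_e\ge q/2$. Let $\pi_n$ be the probability that the $n$th click at $v$ is the last click at $v$ in its epoch, with $\pi_0=1$. Then $h(n+1)-h(n)=\pi_n/\bar p$ for $n\ge0$, which proves the first claim.

Because geometric variables are memoryless, the pairs receiving successive clicks at $v$ form a Markov chain. From $e$, with probability $p_e$ the next click falls in the same epoch, and so is on $e$. Otherwise a pair $e'$ is drawn afresh, with probability proportional to $p_{e'}$. The law proportional to $\gamma_e$ is stationary, and under it $1-p_e$ has mean $\bar p/q$.

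From every state a fresh draw has probability at least $\frac12$. So the law of the $n$th pair is within total variation $2^{1-n}$ of stationarity. As $1-p_e\in[\frac12,1]$, we get $|\pi_n-\bar p/q|\le2^{-n}$. Therefore $|q(h(n+1)-h(n))-1|\le2^{1-n}$. Summing this from $n$ to $2n-1$ proves the second claim. $\square$

## Appendix C. Proof of Regret Upper Bounds

### C.1 Proof of Proposition 6

We may assume $T>J$, since $Reg(T)\le T$. By Lemma 1, it suffices to show that $\mathbb E\sum_{l\le T}\Delta(\mathbf a^l)\le C\kappa\sqrt{JT}$. The sweep contributes at most $\kappa J$. For $l>J$ and an optimal list $\mathbf a^*$, the choice of $\mathbf a^l$ gives
$$\Delta(\mathbf a^l)\le\sum_{(j,k)\in\mathbf a^*}\lambda_kF_j+\sum_j(\Lambda_{j,l}-\Lambda_{j,l-1})(U_{j,l-1}-\alpha_j).$$
By Lemma 3, the first sum contributes at most $CTV^*H^{-1/2}\le C\kappa\sqrt{JT}$ in total expectation.

For the second sum, the inequality $(Hz)^{1/4}\le z+H^{1/3}$ for $z\ge0$ yields
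$$U_{j,l}-\alpha_j\le\frac{(2G_j+1)\psi(\alpha_j\Lambda_{j,l})+H^{1/3}}{\Lambda_{j,l}}.$$
After the sweep we have $\Lambda_{j,l-1}\ge S_K$, and so $\Lambda_{j,l}\le2\Lambda_{j,l-1}$. Put $z_j=1+(\alpha_j+1/S_K)\Lambda_{j,T}/H$. The total contribution of item $j$ is at most
$$2\int_{S_K}^{\Lambda_{j,T}}\frac{(2G_j+1)\psi(\alpha_j\Lambda)+H^{1/3}}\Lambda\,d\Lambda\le C(G_j+1)\big(H^{1/3}\log(Hz_j)+H^{1/2}z_j^{3/4}\big),$$
which is at most $C(G_j+1)H^{1/2}z_j^{3/4}$. Now $\sum_jz_j\le J+T(V^*+1)/H\le2\kappa J$. Hölder's inequality and Lemma 3 bound the expected sum over $j$ by
$$CH^{1/2}J^{1/4}(2\kappa J)^{3/4}\le C\kappa\sqrt{JT}.\qquad\square$$

### C.2 Proof of Proposition 8

Consider phase $p$, with $\epsilon=2^{-p}$. Let $\Xi_p\ge1$ be the least number for which the following three statements hold:

- Steps 1 and 3 use at most $\Xi_pJs$ epochs.
- $\tilde\Delta(x)\le\Xi_p\kappa\epsilon$.
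- For every list $\mathbf a$,
$$\sum_{e\in\mathbf a}|\hat\gamma_e-\gamma_e|\le\Xi_p\Big(\kappa\epsilon+\sqrt{\kappa\epsilon\tilde\Delta(\mathbf a)}\Big).\tag{15}$$

Theorem 4 and Lemma 5 give
$$P(\Xi_p>6u^{2C_0})\le8J^3u^{-\beta}\quad\text{for all }u\ge2.\tag{16}$$
For the stated $\beta$, the right side is at most $8u^{-4C_0-1}$. Hence $\mathbb E\Xi_p^2\le C$.

Measure the quality of the estimate $\tilde\gamma$ entering phase $p$ by
$$Z_p=\max_{\mathbf a}\big\{|\langle\tilde\gamma-\gamma,\mathbf a\rangle|-\Delta(\mathbf a)/2\big\}\ge0.$$
Then $Z_0\le\kappa$ and $|\max_{\mathbf a}\langle\tilde\gamma,\mathbf a\rangle-V^*|\le Z_p$. It follows that
$$\tfrac12\Delta-2Z_p\le\tilde\Delta\le\tfrac32\Delta+2Z_p\tag{17}$$
on lists, and hence on $\mathcal X$. By AM–GM, the right side of (15) is at most $3\Xi_p^2\kappa\epsilon+\tilde\Delta(\mathbf a)/8$. With (17), this gives
$$Z_{p+1}\le3\Xi_p^2\kappa2^{-p}+Z_p/4.\tag{18}$$
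By induction, $\mathbb EZ_p\le C\kappa2^{-p}$.

Since $n_e\ge Nx_e$, the gaps of the lists in the main run sum to at most $N\Delta(x)+2JV^*$. By (17), $\Delta(x)\le2\Xi_p\kappa\epsilon+4Z_p$. As $N\epsilon=Js=J\beta2^p$, we conclude that
$$\sum_{l\in\text{phase }p}\Delta(\mathbf a^l)\le J\beta2^p\big(5\kappa\Xi_p+2^{p+2}Z_p\big).\tag{19}$$
This has expectation at most $C\kappa J\beta2^p$.

If $T<J\beta$, then $Reg(T)\le T\le\sqrt{J\beta T}$. Otherwise, since phase $p$ lasts at least $J\beta4^p$ epochs, only phases with $2^p\le2\sqrt{T/(J\beta)}$ can meet the first $T$ epochs. Summing (19) over these phases and applying Lemma 1 gives $Reg(T)\le C\sqrt{J\beta T}$. $\square$

### C.3 Proof of Proposition 9

We use the familiar linearisation of MNL revenue at a threshold (Rusmevichientong et al., 2010), and search for the threshold online. Chen, Wang and Zhou (2018) use such a search in the uncapacitated MNL bandit. Assume $T\ge J$, since otherwise the claim is trivial. Let $r^*$ be the optimal expected revenue, and take $\beta=\lceil9\log_2T\rceil$.

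**Reaching a feasible target.** For $\rho\in[0,1]$, let $\mathsf P(\rho)$ run Algorithm 3 with two changes.

- Any slot assigned an item with $w_j\le\rho$ is left empty.
- A click on $j$ is reported to the algorithm with probability $w_j-\rho$. Otherwise the round is hidden from it and the list is repeated.

The reported outcomes follow the MNL-LTR model with attractiveness parameters $(w_j-\rho)_+\alpha_j$. Primes will refer to this instance.

Suppose $\rho\le r^*$. An optimal display then has $\sum(w_j-\rho)\gamma_{jk}\ge\rho$, so $V'^*\ge\rho$. Apply (16) with $u=2$ to the first $T$ phases. With probability at least $1-8T^{-5}$, all their $\Xi_p$ are at most $C$. On this event, (18) and (19) give
$$\sum_{l\le n}\Delta'(\mathbf a^l)\le C\kappa'\sqrt{J\beta n}\quad\text{for all }n\le T.$$

Let $P_l=\sum_{j,k}(w_j-\rho)X^l_{jk}\ge0$, counting all clicks, whether reported or not. Given the past and $\mathbf a^l$, Lemma 1 shows that $P_l$ has mean $V'(\mathbf a^l)$ and second moment at most $V'(\mathbf a^l)+2V'(\mathbf a^l)^2\le2\kappa'^2$. So $\mathbb E\exp(-\theta P_l)\le\exp(-\theta V'(\mathbf a^l)+\theta^2\kappa'^2)$ for $\theta\ge0$. A Chernoff bound gives, for each $n$,
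$$P\Big(\sum_{l\le n}(V'(\mathbf a^l)-P_l)>2\kappa'\sqrt{\beta n}\Big)\le\exp(-\beta).$$
Thus, with probability at least $1-9T^{-5}$, for all $n\le T$,
$$\sum_{l\le n}P_l\ge\max\{0,\ V'^*(n-d_n)-d_n\}\ge\rho n-2d_n,\qquad d_n=C\sqrt{J\beta n}.$$

Let $\Sigma_n$ be the revenue in the first $n$ rounds, minus $n\rho$. A completed epoch adds $P_l-\rho$ to this quantity, and an incomplete one adds a nonnegative amount. So there is an absolute $C_2\ge1$ such that, with $\Gamma=C_2\sqrt{J\beta T}$,
$$P\Big(\min_{n\le T}\Sigma_n<-\Gamma\Big)\le9T^{-5}\quad\text{whenever }\rho\le r^*.\tag{20}$$

**Searching for the target.** Maintain an interval $[\rho-d,\rho+d]$, initially $[0,1]$. While $d>1/T$, run a fresh copy of $\mathsf P(\rho)$ until one of the following occurs.

- If $\Sigma_n<-\Gamma$, replace the interval by $[\rho-d,\rho]$.
- Otherwise, if $\Sigma_n+nd/2>\Gamma$, replace it by $[\rho-d/2,\rho+d]$.

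Once $d\le1/T$, run $\mathsf P(\rho-d)$ for the remaining rounds. There are $O(\log T)$ runs.

By (20), the first rule wrongly excludes $r^*$ with probability at most $9T^{-5}$. If $r^*\le\rho-d/2$, then $\Sigma_n+nd/2$ is a supermartingale whose increments lie in an interval of length one. By the maximal Azuma–Hoeffding inequality, the second rule wrongly excludes $r^*$ with probability at most $\exp(-2\Gamma^2/T)\le T^{-5}$.

Suppose $r^*$ is never excluded. At the end of a search run of $n$ rounds, including one cut short by the horizon, we have $\Sigma_n\ge-\Gamma-1$ and $\Sigma_n+nd/2\le\Gamma+1$. Its revenue therefore falls short of $nr^*$ by at most $nd-\Sigma_n\le5(\Gamma+1)$. Outside the event in (20), the shortfall of the final run is at most $\Gamma+2$. The failure events add $O(1)$ to the regret, so the total is at most $C\Gamma\log T$. $\square$

## Appendix D. Proof of Regret Lower Bound

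We adapt the neighbouring-subset argument of Chen and Wang (2018). Summing $\lambda_k/S_K\le\nu/k$ over $k$ gives $\nu\ge1/(1+\log K)$.

Let $m$ maximise $k\lambda_k$, and put $m'=\min(K,2m)$ and $\eta=\sqrt{J/T}\le1$. For $G\subseteq[J]$, let $P_G$ be the law of the history when
$$\alpha_j=\frac{1+\eta\,\mathbb I\{j\in G\}}{2S_K}.$$
Every list has weight at most one, so the regret of a round is at least $\Delta(\mathbf a_t)/4$.

Let $|G|=m$. Slots $k>m'$ have $\lambda_k\le\lambda_m/2$. So if $b$ items of $G$ are absent from the first $m'$ slots, the items of $G$ occupy total bias at most $\sum_{k\le m}\lambda_k-b\lambda_m/2$. Let $z_j\in[0,1]$ be the fraction of rounds in which $j$ occupies one of the first $m'$ slots. Then
$$Reg(T)\ge\frac{\eta\lambda_mT}{16S_K}\sum_{j\in G}(1-\mathbb E_Gz_j).\tag{21}$$

Fix $j\in G$, and consider a round in which $j$ has click probability $p$ under $P_{G\setminus j}$. Its contribution to $KL(P_{G\setminus j}\|P_G)$ is $\log(1+\eta p)-p\log(1+\eta)\le p\eta^2/2$. Let $N_j$ count the clicks on $j$ in $T$ rounds. The chain rule and Pinsker's inequality give
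$$\mathbb E_Gz_j\le\mathbb E_{G\setminus j}z_j+\sqrt{\eta^2\,\mathbb E_{G\setminus j}N_j/4}.$$

Now draw $G$ uniformly among sets of size $m$, and $j$ uniformly from $G$. Given $G\setminus j$, the item $j$ is uniform on a set of size $J-m+1\ge3J/4$. Under every law considered, $\sum_iz_i\le K\le J/4$ and $\sum_i\mathbb EN_i\le T/2$. By Jensen's inequality, the average of $\mathbb E_Gz_j$ is at most $\frac13+\sqrt{1/6}<\frac34$. Averaging (21) shows that some $G$ has
$$Reg(T)\ge\frac{\eta\,m\lambda_mT}{64S_K}=\frac{\nu}{64}\sqrt{JT}.\qquad\square$$

## Appendix E. Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

Write $V=V(\mathbf a)$. Summing over the number of clicks in the epoch, the expectation in (i) equals
$$\frac1{1+V}\sum_{n\ge0}\Big(\frac{\sum_{e\in\mathbf a}\gamma_ez_e}{1+V}\Big)^n,$$
which is the stated expression.

For (ii), a round of $\mathbf a$ has regret $\Delta(\mathbf a)/(\kappa(1+V))$, and an epoch of $\mathbf a$ has expected length $1+V$. Completing the last epoch can only add regret, and the event $\{l\le L\}$ belongs to $\mathcal F_{l-1}$. Taking conditional expectations proves the claim. $\square$

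### E.2 Proof of Lemma 5

We have $\partial\log\det\mathbf L_0/\partial c_e=R_e$ and $\sum_ec_eR_e=\operatorname{rank}\mathbf L\le2J$. From (2),
$$c_e':=\frac{\partial c_e}{\partial x_e}=\frac{Nc_e^2}{g_e(Nx_e+1)^2},\qquad\text{so}\qquad x_ec_e'\le c_e.$$
Call an active pair *saturated* if the second term in the bracket of (2) exceeds the first. An unsaturated pair has $c_e\ge g_e(Nx_e+1)/2$, and so $c_e'\ge Ng_e/4$. Substituting into (5), and using $N=J\beta/\epsilon^2$, gives for every list
$$\tilde\Delta(x)+\frac{\hat\kappa\beta}{4\epsilon}\sum_{e\in\mathbf a\text{ unsaturated}}g_eR_e\le\tilde\Delta(\mathbf a)+3\hat\kappa\epsilon.$$
A list with $\tilde\Delta(\mathbf a)=0$ gives the first claim.

For the second claim, Cauchy–Schwarz and $\sum_{e\in\mathbf a}g_e\le\hat\kappa$ bound the contribution of the unsaturated pairs by $2\sqrt{\hat\kappa\epsilon(\tilde\Delta(\mathbf a)+3\hat\kappa\epsilon)}$. A saturated pair has $R_e\le1/c_e\le2\hat\kappa\beta/(M_jM_k)$. By AM–GM and (4), these pairs contribute at most
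$$\sqrt2\,\hat\kappa\beta\sum_{(j,k)\in\mathbf a}\frac{g_{jk}}{\sqrt{M_jM_k}}\le\sqrt2\,\hat\kappa\epsilon.$$
The claim follows because $2\sqrt3+\sqrt2<5$.

Finally, $\Psi$ is concave, since each $c_e$ is concave and $\log\det$ is concave and increasing. Also $c_e'\le Nc_e$ and $|c_e''|\le2N^2c_e$. So the second derivative of $\Psi$ along any segment of $\mathcal X$, parametrised by $[0,1]$, is at most $6N^2\hat\kappa\epsilon$ in absolute value.

For a concave function with curvature constant $C_f$, some point among the first $n$ Frank–Wolfe iterates has duality gap $O(C_f/n)$ (Jaggi, 2013, Theorem 2). Here the duality gap is $\max_{\mathbf a}\langle\nabla\Psi(x),\mathbf a-x\rangle$, and each iteration solves one assignment problem. So $O(N^2)$ iterations give (5). $\square$
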